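# Optimizing Relevance and Diversity in Online Matching Markets: Reaching and Passing the Projective-Plane Barrier for Large Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bi-objective online matching model of Xu and Xu. Agents arrive i.i.d. from a known distribution over $T$ rounds, and each may receive at most $\Delta$ capacitated offline agents. Let $\varphi(y)=(1-\mathrm e^{-y})/y$ and $\kappa=\Delta-1+1/\Delta$. For $\alpha+\beta\le1$, Xu and Xu achieve the ratios $\varphi(\Delta)\cdot(\alpha,\beta)$ on two linear objectives. As $T\to\infty$, we raise this factor to $\varphi(\kappa)$ for every $\Delta\ge25$, and to $\varphi(\kappa+1/\Delta)$ for $3\le\Delta\le24$, in polynomial time. If $\Delta\ge 25$ and a projective plane of order $\Delta-1$ exists, the resulting trade-off is exactly optimal against the benchmark linear program (LP). Against the clairvoyant optimal, this barrier can be passed. For $\Delta\ge10^6$, an online algorithm with unrestricted running time achieves the factor $1/(\Delta-\Omega(\sqrt\Delta))$.

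## 1 Introduction

Recommendation and crowdsourcing platforms are examples of online matching markets (OMMs). They must answer each arriving user at once with a small set of items, and every item has a limited supply. The platform usually cares about several qualities of these sets, such as relevance and diversity.

Xu and Xu [1] modeled this task as bi-objective online matching. They gave an LP-based algorithm with time-adaptive attenuations, together with a hardness example built on a projective plane. The two results leave a gap both in the competitive factor and in the range of possible trade-offs. We close both gaps for $\Delta\ge25$ whenever the plane exists. We also show that, for very large $\Delta$, the hardness comes from the LP benchmark and does not hold against the clairvoyant optimal.

### 1.1 Main Model

Let $I$ and $J$ be finite sets of offline agents and online types. Agent $i\in I$ can be matched at most $c_i\in\mathbb Z^+$ times. Type $j\in J$ has an explicitly listed collection $\mathcal S_j$ of feasible assignments. An assignment $S\in\mathcal S_j$ pairs $j$ with a nonempty set $I(S)\subseteq I$ of size at most $\Delta$. (An empty assignment uses no capacity and can always be granted.) The collections $\mathcal S_j$ are disjoint, and $\mathcal S$ is their union.

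**Arrivals of Online Agents.** In each of $T$ rounds, one agent arrives. Its type is $j$ with known probability $r_j/T$, independently across rounds. The algorithm must irrevocably reject the agent or select some $S\in\mathcal S_j$ that respects all capacities. As in [1], the regime of interest is $T\gg1$.

**Bi-Objective Maximization.** Selecting $S$ earns utilities $\mathbf w(S)\ge0$ and $\mathbf d(S)\ge0$. The two objectives are the expected totals under $\mathbf w$ and under $\mathbf d$.

### 1.2 Main Contributions

Define
$$\varphi(y)=\frac{1-\mathrm e^{-y}}{y},\qquad \kappa=\Delta-1+\frac1\Delta,\qquad
\rho_\Delta=\begin{cases}\varphi(\kappa+1/\Delta),&3\le\Delta\le24,\\ \varphi(\kappa),&\Delta\ge25.\end{cases}$$
The two benchmarks below are defined in Section 2.

**Theorem 1.** *[Section 3] Let $\Delta\ge3$ and $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Algorithm 1 runs in time polynomial in the instance size and $T$. It achieves the ratios $\big(\rho_\Delta-\frac1{2\sqrt T}\big)\cdot(\alpha,\beta)$ against the benchmark LPs, and hence against the clairvoyant optimal.*

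**Theorem 2.** *[Section 4] Suppose that a projective plane of order $\Delta-1$ exists and $T\ge\kappa$. If an algorithm achieves ratios $\rho_{\mathbf w},\rho_{\mathbf d}\ge0$ against the benchmark LPs on all instances, then*
$$\rho_{\mathbf w}+\rho_{\mathbf d}\le\frac{1-(1-\kappa/T)^T}{\kappa}.$$
*The right side tends to $\varphi(\kappa)$ as $T\to\infty$.*

**Theorem 3.** *[Section 5] Let $\Delta\ge10^6$ and $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. There is an online algorithm, with no bound on its running time, that achieves the ratios*
$$\Big(\frac1\Delta+\frac1{400\,\Delta^{3/2}}-\frac1{2\sqrt T}\Big)\cdot(\alpha,\beta)$$
*against the clairvoyant optimal.*

**Exact Tightness of Theorem 1.** Let $\Delta\ge25$, let $\Delta-1$ be a prime power, and let $T\to\infty$. By Theorems 1 and 2, the pairs achievable against the LPs are exactly those with $\rho_{\mathbf w}+\rho_{\mathbf d}\le\varphi(\kappa)$. The bounds in [1] were $\varphi(\Delta)$ from below and $(1+\mathrm e^{-\kappa})\varphi(\kappa)$ from above. For $3\le\Delta\le24$, a gap remains; see Table 1.

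Table 1. Factors against the LPs as $T\to\infty$.

| $\Delta$ | 3 | 4 | 5 | 10 | 26 |
|---|---|---|---|---|---|
| Xu and Xu [1] | 0.3167 | 0.2454 | 0.1987 | 0.1000 | 0.0385 |
| Theorem 1 | 0.3489 | 0.2771 | 0.2245 | 0.1087 | 0.0399 |
| Upper bound (Theorem 2) | 0.3870 | 0.2958 | 0.2345 | 0.1099 | 0.0399 |

**The Role of the Benchmark.** The hardness theorem of [1] is stated for competitive ratios, but its proof compares with the LP value. The distinction matters. For $\Delta\ge10^6$ and large $T$, the factor in Theorem 3 exceeds $1/(\Delta-1)>\varphi(\kappa)$. We have not optimized the constants in that theorem.

### 1.3 Related Work

Marinkovic, Soto and Verdugo [2] obtained $\varphi(\Delta)$ for i.i.d. combinatorial auctions with bundles of size at most $\Delta$. They also proved an upper bound of $O(\log\Delta/\Delta)$ against the clairvoyant optimal. MacRury, Nuti and Vondrák [3] obtained $\varphi(\Delta)$ for $\Delta$-matchoids under random-order arrivals.

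The strongest earlier guarantee we know for $\Delta\ge3$ is due to Ma, MacRury and Zhang [4]. Their random-order contention resolution scheme applies to stationary Poisson arrivals and beats $\varphi(\Delta)$. They report that for $\Delta\ge5$ it also exceeds $(1-(1+\Delta)^{-1-\Delta})/\Delta$, a quantity below $1/\Delta$. Our factor exceeds $1/\Delta$ for every $\Delta\ge3$, and Corollary 7 gives it in their setting. We claim no improvement for $\Delta\le2$; see [5, 6] for graphs.

Several of our tools come from earlier work. Pollner, Roghani, Saberi and Wajc [5] attenuate graph edges that have little contention, and they exploit the chance that a neighbor is itself blocked. Lemma 2 and our rule for $\Delta\le24$ are hypergraph versions of these ideas. Splitting capacities into unit copies, and improving a union bound through pairs of disjoint neighbors, appear in [4]. The constant $\kappa$ and its projective-plane example go back to Füredi [7]. Chan and Lau [8] showed that stronger relaxations overcome this example in the offline problem.

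## 2 Preliminaries and Main Techniques

**Competitive Ratio.** The clairvoyant optimal for a metric sees all arrivals before it chooses an allocation. The benchmark LPs maximize $\sum_S\mathbf w(S)z_S$ and $\sum_S\mathbf d(S)z_S$, respectively, subject to
$$\sum_{S\in\mathcal S_j}z_S\le r_j\quad(j\in J),\qquad \sum_{S:\,i\in I(S)}z_S\le c_i\quad(i\in I),\qquad z\ge0.\tag{1}$$
The expected selection counts of any allocation rule satisfy (1). Hence each LP bounds the expected value of the corresponding clairvoyant optimal. An algorithm achieves $(\rho_{\mathbf w},\rho_{\mathbf d})$ against a benchmark if its two expected utilities are at least these fractions of the two benchmark values.

**Greedy on a Hypergraph.** Write $k=\Delta$ from now on. Consider a finite $k$-uniform hypergraph $H$ with positive edge weights $x$, where parallel edges are allowed. The *load* of a vertex is the total weight of the edges containing it. We always assume that all loads are at most $1$.

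Given attenuation factors $q_e\in[0,1]$, let the edges arrive during $[0,1]$ as independent Poisson processes with rates $q_ex_e$. An edge is *free* if it is disjoint from all accepted edges, and Greedy accepts every free arrival. Put
$$I_e=\int_0^1\Pr[e\text{ is free at time }t]\,dt.$$
Then $e$ is accepted with probability $x_eq_eI_e$.

Table 2. Glossary of Notation.

| Symbol | Meaning |
|---|---|
| $N(e)$ | Edges that meet $e$, including $e$ |
| $D_e=x(N(e))\le k$ | Contention of $e$ |
| $b=1-1/k$ | The difference $k-\kappa$ |
| $s_e=k-D_e$, $\ \sigma_e=\kappa-D_e$ | Slack of $e$, and the shifted slack $s_e-b$ |
| $o(e,f)=x(N(f)\setminus N(e))$ | Weight of edges that meet $f$ but not $e$ |
| $Q_e=\sum_{f\in N(e)}x_f\,o(e,f)$ | Blocking of $N(e)$ from outside |
| $Y_e=\sum_{f\in N(e)}q_fx_f$ | Arrival rate of $N(e)$ |

Directly from the definitions,
$$s_f-s_e=o(f,e)-o(e,f),\qquad o(f,g)\le o(f,e)+o(e,g).\tag{2}$$

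To connect $H$ with the market, give each agent $i$ a set of $c_i$ *slots*, which serve as vertices. A *labeling* attaches assignments to some edges of $H$ and must satisfy two conditions:

- An edge labeled $S$ contains one slot of each $i\in I(S)$.
- The edges with labels in $\mathcal S_j$ have total weight at most $r_j$.

**Lemma 1.** *Suppose that $H$ is labeled and $q_eI_e\ge\rho$ for all $e$. Let $z_S$ be the total weight of the edges labeled $S$. Then an online algorithm selects each $S$ at least $\big(\rho-\frac1{2\sqrt T}\big)z_S$ times in expectation.*

*Proof.* Sample a Poisson process $t_1<t_2<\cdots$ of rate $T$, and give the $n$-th agent the timestamp $t_n$. Generate the arrivals of unlabeled edges internally. An agent of type $j$ with timestamp at most $1$ proposes at most one edge. It chooses each $e$ with a label in $\mathcal S_j$ with probability $q_ex_e/r_j$. Run Greedy in timestamp order, and grant the label of every accepted proposal. Accepted edges use distinct slots, so all capacities are respected.

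If the sequence of agents were infinite, this would be exactly the Poisson model. The real run agrees with that model through the $T$-th agent. Let $X\sim\mathrm{Poisson}(T)$. The expected number of missing proposals with label $S$ is at most
$$\frac{z_S}{T}\,\mathbb E(X-T)^+=\frac{z_S}{2T}\,\mathbb E|X-T|\le \frac{z_S}{2\sqrt T}.\qquad\square$$

**Example 1 (Attenuation Is Needed).** Let an edge $e$ of weight $\epsilon$ meet $k$ disjoint edges of weight $1-\epsilon$. Without attenuation, $I_e$ tends to $\varphi(k)$ as $\epsilon\to0$. Its neighbors have far larger ratios, so they can afford to yield. ∎

**Neighborhood-based Attenuations.** An edge with $D_e>\kappa$ needs help from one of two sources. Its neighbors may be blocked from outside, which is measured by $Q_e$. Otherwise they have slack on average and can be attenuated.

The difficulty in reaching the exact constant is that a projective plane tolerates no attenuation. We therefore attenuate an edge according to the excess contention of edges near it, discounted by distance. A stability estimate shows that this attenuation vanishes fast enough near a plane.

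The next lemma quantifies outside blocking. Put $m=2(k-1)$ and
$$\psi(t)=\int_0^t\frac{1-\mathrm e^{-mt'}}{m}\,dt',\qquad \pi(y)=(1+y)\mathrm e^{-y}.$$
Both $\psi(t)$ and $\psi(t)/t$ are increasing. Also $\psi(t)\le t/m$, and $\int_0^\infty\psi(t)\mathrm e^{-yt}dt=1/(y^2(y+m))$. Therefore
$$\int_0^1\psi(t)\mathrm e^{-yt}dt\ge\frac1{y^2}\Big(\frac1{y+m}-\frac{\pi(y)}m\Big),\qquad \int_0^1t\,\mathrm e^{-yt}dt=\frac{1-\pi(y)}{y^2}.\tag{3}$$

**Lemma 2.** *Suppose that all $q_f\ge q_0>0$. Then*
$$\Pr[e\text{ is free at }t]\ge\exp\big(-Y_et+q_0^2Q_e\psi(t)\big).$$
*If $k\ge25$, then $I_e\ge\varphi(Y_e)\big(1+q_0^2Q_e/(3k^2)\big)$.*

*Proof.* Run Greedy on the edges outside $N(e)$ alone. For $f\in N(e)$, let $B_f$ be the first time this outside run accepts an edge meeting $f$. The true run agrees with the outside run until an edge of $N(e)$ is accepted. So $e$ is free at $t$ exactly when no $f\in N(e)$ arrives before $\min(t,B_f)$. Conditioning on the outside run and applying Jensen's inequality gives
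$$\Pr[e\text{ is free at }t]\ge\exp\Big(-Y_et+\sum_{f\in N(e)}q_fx_f\int_0^t\Pr[B_f\le t']\,dt'\Big).$$

Let $O=N(f)\setminus N(e)$, which has weight at most $k-1$. For $g\in O$, the edges of $N(g)\setminus N(e)$ outside $O$ meet $g\setminus f$, so they also weigh at most $k-1$. If $g$ is the first arrival in $O\cup(N(g)\setminus N(e))$, then the outside run accepts it. These events are disjoint over $g\in O$. Hence
$$\Pr[B_f\le t']\ge q_0\,o(e,f)\,\frac{1-\mathrm e^{-mt'}}{m},$$
which proves the first claim.

For the second claim, use $\mathrm e^a\ge1+a$. The mean of $\psi$ under the density proportional to $\mathrm e^{-yt}$ on $[0,1]$ decreases in $y$, and $Y_e\le k$. By (3), at $y=k\ge25$ this mean is at least
$$\frac1k\Big(\frac1{3k-2}-\frac{(k+1)\mathrm e^{-k}}{2k-2}\Big)\ge\frac1{3k^2}.\qquad\square$$

## 3 Main Algorithm

### 3.1 An Algorithm with Neighborhood-based Attenuations

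Write $\tilde s_f=\min(s_f,2b)$. For $3\le k\le24$, set
$$q_f=1-\frac{k-2}{k(k-1)}\,\tilde s_f.\tag{4}$$
For $k\ge25$, set
$$U_f=\max\Big\{0,\ \max_g\Big(-\sigma_g-\frac2k\,o(f,g)\Big)\Big\},\qquad \tau_f=\min\{2b,\ \sigma_f+U_f\},\qquad q_f=1-\frac{\tau_f}{k-3}.\tag{5}$$
Here $U$ is a Lipschitz envelope in the style of McShane [9]. Taking $g=f$ shows that $\tau_f\ge0$. Since $\sigma_g\ge-b$, we have $U_f\le b$. By (2), $U_f\ge U_e-\frac2k\,o(f,e)$.

> **Algorithm 1**, with parameters $\alpha,\beta\ge0$ and $\alpha+\beta\le1$.
>
> **Offline Phase**
>
> 1. Replace each $c_i$ by $\min(c_i,T)$. Solve the two LPs, and set $z=\alpha z^{\mathbf w}+\beta z^{\mathbf d}$.
> 2. For each $S$ with $z_S>0$, cut $[0,1)$ at all multiples of $1/c_i$, $i\in I(S)$. Each resulting interval gives an edge labeled $S$, of weight $z_S$ times its length. The edge contains slot $\lfloor c_i\theta\rfloor$ of each $i\in I(S)$, where $\theta$ is any point of the interval. Complete it to size $k$ with private vertices.
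> 3. Add $k-1$ unlabeled disjoint copies of this hypergraph. For each original vertex of load $L<1$, add an unlabeled edge of weight $1-L$ consisting of its $k$ copies.
> 4. Compute $q$ from (4) or (5).
>
> **Online Phase**
>
> 5. Run the procedure in the proof of Lemma 1.

Step 1 leaves the LPs unchanged, since $\sum_Sz_S\le T$. After Step 2, all loads are at most $1$ by (1). After Step 3, all loads equal $1$, and we assume this throughout Section 3. It gives
$$s_f=\sum_gx_g\,(|f\cap g|-1)^+.\tag{6}$$

Fix an edge $e$, and drop the subscript from $D_e,s_e,\sigma_e,Q_e,Y_e$. Let $\ell_v$ be the total weight of the edges of $N(e)$ that contain $v$. Define
$$A=\sum_{f\in N(e)}x_f(\tilde s_f-b),\qquad \Lambda=A-\frac{\sigma-2Q}{k}.$$

**Lemma 3.** *(i) $\sum_{f\in N(e)}x_f\tilde s_f\ge D-1-Q/k$. (ii) $\Lambda\ge0$.*

*Proof.* Let $F=\{f\in N(e):s_f\le2b\}$ and $a_f=|f\cap e|$. Split (6) as $s_f=s_f^{\rm in}+s_f^{\rm out}$, according to whether $g\in N(e)$. For $u\in e$ and $v\ne u$, put
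$$p_{uv}=\sum_{f\in F:\,u,v\in f}\frac{x_f}{\sqrt{a_f}}.$$
Since $|e\cap f\cap g|\le\sqrt{a_fa_g}$, expanding the squares gives
$$\sum_{f\in F}x_fs_f^{\rm in}\ge\sum_{u\in e}\sum_{v\ne u}p_{uv}^2=Z+\sum_{v\notin e}\sum_{u\in e}p_{uv}^2,\qquad\text{where } Z=\sum_{u\ne v\in e}p_{uv}^2.$$

For $v\notin e$, let $P_v=\sum_up_{uv}=\sum_{f\in F,\,f\ni v}x_f\sqrt{a_f}$. By Cauchy–Schwarz and $\ell_v\le1$,
$$k\sum_up_{uv}^2\ge P_v^2\ge2\ell_vP_v-\ell_v^2\ge\ell_v\sum_{f\in F,\,f\ni v}x_f(2\sqrt{a_f}-1)-\sum_{f\in N(e)\setminus F,\,f\ni v}x_f.$$
Because all loads equal $1$, we have $\sum_{v\in f\setminus e}\ell_v=k-a_f-o(e,f)-s_f^{\rm out}$.

Choose any $\nu_f$ with $1\le\nu_f\le\min(2,2\sqrt{a_f}-1)$. Sum the preceding inequality over $v$ and add $\sum_Fx_fs_f^{\rm out}$, which absorbs the terms $-\nu_fx_fs_f^{\rm out}/k$. Then add $2bx_f$ for each $f\in N(e)\setminus F$. This yields
$$\sum_{f\in N(e)}x_f\tilde s_f\ge Z+\sum_{f\in F}x_f\frac{\nu_f\,(k-a_f-o(e,f))}k+\sum_{f\in N(e)\setminus F}x_f\frac{k+a_f-2}k.\tag{7}$$

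For (i), take $\nu_f=1$, and use $Z\ge0$ and $\sum_{f\in N(e)}x_fa_f=k$.

For (ii), the inequality $p^2\ge2k^{-3/2}p-k^{-3}$ gives
$$Z\ge\frac2k\sum_{f\in F}x_f(a_f-1)\sqrt{a_f/k}-\frac bk.$$
Take $\nu_f=1+2(a_f-1)/(k+\sqrt{a_fk})$. This is admissible because $k+\sqrt{ak}\ge\max(2a,\sqrt a+1)$ for $1\le a\le k$. It satisfies
$$\nu_f(k-a_f)+2(a_f-1)\sqrt{a_f/k}=k+a_f-2.$$
So the right side of (7) is at least
$$\sum_{f\in N(e)}x_f\frac{k+a_f-2}k-\frac{b+2Q}k=bD+\frac{\sigma-2Q}k.\qquad\square$$

### 3.2 Small Assignments

**Lemma 4.** *For $k\ge3$, rule (4) gives $q_eI_e\ge\varphi(\kappa')$, where $\kappa'=k-1+2/k$.*

*Proof.* Let $\lambda=(k-2)/(k(k-1))$. Since $(k-2)/k^2\le1/8$, all $q_f\ge3/4$, and $\lambda/k\le1/(4m)$. Lemma 3(i) gives $Y\le y+\lambda Q/k$, where
$$y=1+(1-\lambda)(D-1)=\kappa'-(1-\lambda)s.$$
By Lemma 2,
$$I_e\ge\varphi(y)+Q\int_0^1\mathrm e^{-yt}\Big(\frac9{16}\psi(t)-\frac t{4m}\Big)dt.$$

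We claim that the integral is nonnegative. Since $\psi(t)/t$ increases, the ratio of the two integrals in (3) decreases in $y$. It therefore suffices to consider $y=\kappa'$. There $8/3\le y\le2m/3$ and $\pi(y)<0.26$, so the ratio is at least
$$\frac{0.6-0.26}{0.74\,m}>\frac4{9m}.$$
This proves the claim, and so $q_eI_e\ge(1-\lambda s)\varphi(y)$.

It remains to show that $1/\varphi(\kappa'-(1-\lambda)s)\le(1-\lambda s)/\varphi(\kappa')$ for $0\le s\le k-1$. The left side is convex in $s$ and the right side is linear, so we check the endpoints. At $s=0$ equality holds. At $s=k-1$ the left side is $1/\varphi(1)<1.6$, and the right side is at least $2\kappa'/k\ge7/4$. □

### 3.3 Large Assignments

Let $k\ge25$, and put $\xi=\Lambda+|\sigma|+4Q$. This quantity vanishes on a projective plane with weights $1/k$. The next lemma is the stability estimate.

**Lemma 5.** *$U_e\le k^2\xi/4$.*

*Proof.* If $k(2Q-\sigma)\ge1$, then $U_e\le1\le k\xi$ and we are done. Assume otherwise, and let $C=\{v:\ell_v>1/2\}$. We use two facts.

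(a) The edges outside $N(e)$ that meet $C$ weigh at most $2Q$. Indeed, $Q=\sum_{g\notin N(e)}x_g\,x(N(g)\cap N(e))$, and the second factor exceeds $1/2$ when $g$ meets $C$.

(b) The edges of $N(e)$ not contained in $C$ weigh at most $2Q$. Indeed, each such $f$ has $o(e,f)\ge1/2$.

Summing the loads over $C$ and using (a) gives $|C|\le k(D+2Q)<k\kappa+1$. Since $k\kappa=k^2-k+1$ is an integer, $|C|\le k\kappa$.

*The codegrees on $C$ are nearly uniform.* Let $F'$ consist of the edges $f\in N(e)$ with $f\subseteq C$ and $s_f\le2b$. Let $p'_{uv}$ be the weight of the edges of $F'$ that contain $u$ and $v$. Summing over ordered pairs, put
$$V=\sum_{u\ne v\in C}\Big(p'_{uv}-\frac1k\Big)^2.$$
By (6),
$$\sum_{u\ne v} (p'_{uv})^2=\sum_{f,g\in F'}x_fx_g|f\cap g|(|f\cap g|-1)\le k\sum_{f\in F'}x_fs_f.$$
Also $\sum p'_{uv}=k(k-1)x(F')$ and $|C|(|C|-1)/k^2\le\kappa(k-1)$. Hence
$$V\le k\Big(\sum_{f\in F'}x_f(s_f-2b)+b\kappa\Big).$$

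Compare the sum over $F'$ with $\sum_{f\in N(e)}x_f(\tilde s_f-2b)=A-bD$. An omitted edge with $s_f>2b$ contributes zero. By (b), the other omitted edges contribute at least $-4bQ$ in total. Therefore
$$V\le k(A+b\sigma+4bQ)\le k\xi-6Q.\tag{8}$$

*Bounding each term in $U_e$.* Fix an edge $g$. If $g\subseteq C$, then (2) and (a) give $-\sigma_g\le-\sigma+o(e,g)\le-\sigma+2Q\le\xi$.

Otherwise, let $g$ have $j\ge1$ vertices outside $C$ and $i=k-j$ vertices inside. If $i\ge1$, then
$$\sum_fx_f(|f\cap g\cap C|-1)^+\ge\frac1i\sum_{u\ne v\in g\cap C}p'_{uv}\ge\frac{i-1}k-\sqrt V,$$
where the last step is Cauchy–Schwarz. So the edges meeting $g\cap C$ weigh at most
$$i-\frac{i-1}k+\sqrt V=\kappa-bj+\sqrt V.$$
This bound also holds for $i=0$.

Let $W$ be the weight of the edges meeting $g\setminus C$. Then $1\le W\le j$, so $D_g\le\kappa+W/k+\sqrt V$. By (b), $o(e,g)\ge W-2Q$. Using (8), we conclude that
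$$-\sigma_g-\frac2k\,o(e,g)\le-\frac1k+\sqrt V+\frac{4Q}k\le\frac{kV}4+\frac{4Q}k\le\frac{k^2\xi}4.\qquad\square$$

**Lemma 6.** *For $k\ge25$, rule (5) gives $q_eI_e\ge\varphi(\kappa)$.*

*Proof.* Let $\lambda=1/(k-3)$. All $q_f$ are at least $q_0=(k-5)/(k-3)$.

*Step 1: comparing $e$ with its neighbors.* For $0\le\mu\le(1-2/k)\lambda$ and $f\in N(e)$, we claim that
$$q_e-q_f\ge\mu(\tilde s_f-b-\sigma)-(\lambda-\mu)\,o(e,f).\tag{9}$$
Suppose first that $\tau_f=\sigma_f+U_f$. Then (2) and the Lipschitz bound on $U$ give $\tau_f-\tau_e\ge(1-2/k)\,o(f,e)-o(e,f)$. Hence
$$q_e-q_f\ge\mu\,o(f,e)-\lambda\,o(e,f)=\mu(\sigma_f-\sigma)-(\lambda-\mu)\,o(e,f),$$
and $\sigma_f\ge\tilde s_f-b$. If instead $\tau_f=2b$, then $\tau_f-\tau_e\ge\max(0,b-\sigma)$, while $\tilde s_f-b\le b$. In both cases (9) follows.

Now $\kappa q_e-Y=\sigma q_e+\sum_{f\in N(e)}x_f(q_e-q_f)$. Substituting (9) and the definition of $\Lambda$ gives
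$$\kappa q_e-Y\ge\sigma\big[q_e-\mu(k-1-\sigma)\big]+\mu\Lambda-\big(\lambda-\mu(1-2/k)\big)Q.\tag{10}$$
We choose $\mu$ according to the sign of $\sigma$.

- If $\sigma\le0$, take $\mu=\frac{k-2}{k(k-3)}$. The bracket is at most $1-\mu(k-1)=-\frac2{k(k-3)}$.
- If $\sigma>0$, take the smaller value $\mu=\frac{k-5}{(k-2)(k-3)}$. The bracket is at least $1-\lambda\min(2b,\sigma+b)-\mu(k-1-\sigma)$. This expression is smallest at $\sigma=b$, where it equals $(2\lambda-\mu)/k\ge1/k^2$.

In both cases $\mu\ge1/k^2$ and $\lambda-\mu(1-2/k)\le\frac5{k(k-3)}$. By Lemma 3(ii),
$$\kappa q_e-Y\ge\frac{|\sigma|+\Lambda}{k^2}-\frac{5Q}{k(k-3)}.\tag{11}$$

*Step 2: adding outside blocking.* Let $P=\kappa q_e\big(1+q_0^2Q/(3k^2)\big)$ and $\Gamma=P-Y$. We have
$$\frac{\kappa q_0^3}{3k^2}\ge\frac1{k(k-3)}\cdot\frac{(k-1)(k-5)^3}{3k(k-3)^2}\ge\frac{5.25}{k(k-3)},$$
because the second factor increases with $k$ and exceeds $5.28$ at $k=25$. Together with (11), this gives $\Gamma\ge\xi/(16k^2)\ge0$. Lemma 5 then gives
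$$\tau_e\le|\sigma|+U_e\le k^2\xi/3\le6k^4\Gamma.\tag{12}$$

*Step 3: conclusion.* By Lemma 2,
$$\kappa q_eI_e\ge P\varphi(Y)=1-\mathrm e^{-Y}+\Gamma\varphi(Y).$$
We must show that this is at least $1-\mathrm e^{-\kappa}$. This is clear if $Y\ge\kappa$. For the other cases, note that $\kappa\lambda\le1.1$.

If $Y\le\kappa-3$, then $P\varphi(Y)\ge(\kappa-2.2)\varphi(\kappa-3)\ge1$.

If $\kappa-3<Y<\kappa$, then (12) gives $\kappa-Y\le\kappa\lambda\tau_e+\Gamma\le7k^4\Gamma$. Hence
$$\mathrm e^{-Y}-\mathrm e^{-\kappa}\le7k^4\mathrm e^{3-\kappa}\,\Gamma\le\Gamma/k\le\Gamma\varphi(Y).$$
Here we used $7k^5\le\mathrm e^{k-4}$ for $k\ge25$, and $\varphi(Y)\ge\varphi(\kappa)\ge1/k$. □

*Proof of Theorem 1.* By Lemmas 4 and 6, $q_eI_e\ge\rho_\Delta$ for every edge. By Lemma 1, each $S$ is selected at least $\big(\rho_\Delta-\frac1{2\sqrt T}\big)(\alpha z_S^{\mathbf w}+\beta z_S^{\mathbf d})$ times in expectation. The two ratios follow because utilities are nonnegative. Step 2 creates at most $kT$ edges per assignment, so the running time is polynomial. □

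The same attenuations give a random-order contention resolution scheme.

**Corollary 7.** *Let $\Delta\ge3$, and consider a weighted hypergraph with edges of size at most $\Delta$ and loads at most $1$. Each edge $e$ is independently active with probability $x_e$ and is revealed at an independent uniform time in $[0,1]$. An online algorithm can select a matching of active edges that contains each $e$ with probability at least $\rho_\Delta x_e$.*

*Proof.* Pad the hypergraph as in Algorithm 1, and simulate the added edges. Following Lee and Singla [10], keep an active edge $e$ revealed at time $t$ with probability $q_e\mathrm e^{-q_ex_et}$. This reproduces the first arrival of a Poisson process of rate $q_ex_e$. Greedy never accepts a later arrival of the same edge, so Lemmas 4 and 6 apply. □

## 4 Proof of Theorem 2

We modify Example 2 of [1] so that the two objectives compete for the same arrivals.

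**Example 2.** Take a projective plane of order $k-1$. It has $k\kappa$ points and $k\kappa$ lines. Each line has $k$ points, each point lies on $k$ lines, and any two lines meet. The points are the offline agents, each with capacity $1$. Fix a permutation $L\mapsto L'$ of the lines with no fixed point.

For every line $L$, create a type with rate $1/k$ and two assignments:

- The first uses the points of $L$ and has utilities $(\mathbf w,\mathbf d)=(1,0)$.
- The second uses the points of $L'$ and has utilities $(0,1)$.

A dummy type with no assignments has rate $T-\kappa$. ∎

*Proof of Theorem 2.* Putting weight $1/k$ on all first assignments satisfies (1), and so does putting it on all second assignments. Thus both LP values are at least $\kappa$.

Any two assignments conflict, so at most one is ever selected. It earns $\mathbf w+\mathbf d=1$ and requires a non-dummy arrival. Therefore $\kappa(\rho_{\mathbf w}+\rho_{\mathbf d})\le1-(1-\kappa/T)^T$. □

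## 5 Proof of Theorem 3

The selection probabilities of a clairvoyant optimal are the marginals of an actual random matching. This is a stronger property than (1), and the next lemma exploits it. In this section loads need not equal $1$.

**Lemma 8.** *Let $k\ge10^6$, and suppose that $x_e=\Pr[e\in M_0]$ for a random matching $M_0$ of $H$. Put $r=\sqrt k/400$ and $c=(1+r/k)/k$. Then there is a vector $q$ with $q_eI_e\ge c$ for all $e$.*

*Proof.* Each $I_e$ is continuous in $q$ and at least $\varphi(k)$. By Brouwer's theorem, some $q$ satisfies $q_e=\min(1,c/I_e)$ for all $e$. Then $q_eI_e=\min(I_e,c)$. Suppose for contradiction that $I_e<c$ for some edge $e$.

Let $M$ keep each $f\in M_0$ independently with probability $q_f$. Its marginals are $\hat x_f=q_fx_f$. *For the rest of this proof, $D$, $s$, $o$ and $Q$ are computed from $\hat x$.* The process is Greedy without attenuation for the weights $\hat x$.

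Let $K$ be the number of accepted edges in $N(e)$. Then
$$\mathbb EK=\sum_{f\in N(e)}\hat x_fI_f\le c\,x(N(e))\le ck=1+r/k.\tag{13}$$
We will contradict (13) by showing that $K\ge2$ too often. Write $o_f=o(e,f)$ and $\delta_f=o(f,e)$, and note that $r\ge2.5$.

*Step 1: $N(e)$ is nearly closed.* By convexity, $\varphi(y)\ge\varphi(k)\big(1+\frac{k-y}{2k}\big)$ for $0<y\le k$. Also $c/\varphi(k)\le1+2r/k$. Lemma 2 and $I_e<c$ now give
$$s_e\le4r,\qquad Q_e\le6rk.$$
Applying $I_f\ge\varphi(D_f)$ in (13) gives
$$D_e+\frac1{2k}\sum_{f\in N(e)}\hat x_fs_f\le k+2r.$$
Hence $\sum_{N(e)}\hat x_fs_f\le12rk$, and (2) yields $\sum_{N(e)}\hat x_f\delta_f\le18rk$.

*Step 2: disjoint neighbors are both accepted.* For disjoint $g,h\in N(e)$, let $\mathcal E_{gh}$ be the event that both of the following hold:

- The first arrival in $N(e)\cup N(g)\cup N(h)$ is $g$, and it occurs by time $1/2$.
- The next arrival in $N(h)\setminus N(g)$ is $h$, and it occurs within a further time $1/2$.

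On this event, $g$ is the first accepted edge of $N(e)$, and $h$ is accepted as well. The first set weighs at most $3k$. By (2), the second weighs at most $\delta_g+o_h$. Using $(1-\mathrm e^{-y/2})/y\ge1/(2+y)$, we get
$$\Pr[\mathcal E_{gh}]\ge\frac{\hat x_g}{4k}\cdot\frac{\hat x_h}{2+\delta_g+o_h}.\tag{14}$$

We have $K\ge\mathbf 1[K\ge1]+\sum_{g,h}\mathbf 1[\mathcal E_{gh}]$. The probability that $e$ is free decreases with time, so $\Pr[K=0]\le I_e<c\le r/k$. By (13),
$$\sum_{g,h}\Pr[\mathcal E_{gh}]\le2r/k.\tag{15}$$

*Step 3: a matching supplies disjoint neighbors.* Define $s_f(M)=k-|M\cap N(f)|$. It is nonnegative and has mean $s_f$. Call $g\in N(e)$ *good* if $\delta_g\le180r$. Call $M$ *good* if
$$s_e(M)\le40r\qquad\text{and}\qquad\sum_{h\in M\cap N(e)}o_h\le60rk.$$
By Step 1 and Markov's inequality, the bad edges of $N(e)$ weigh at most $k/10$, and $M$ is bad with probability at most $1/5$.

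Let $n_g$ be the number of edges of $M\cap N(e)$ that are disjoint from $g$. For good $g$ and good $M$, Cauchy–Schwarz over these $n_g\le k$ edges gives
$$\sum_h\frac1{2+\delta_g+o_h}\ge\frac{n_g^2}{k(2+180r)+60rk}\ge\frac{n_g^2}{250rk}.\tag{16}$$

At most $k-s_g(M)$ edges of $M$ meet $g$, so $n_g\ge s_g(M)-s_e(M)$. Since $M$ is a matching, $s_g(M)\ge\sum_{f\in M}(|f\cap g|-1)^+$. For good $M$, these two facts imply
$$n_g^2\ge\frac{s_g(M)^2}2-1600r^2\ge\frac14\sum_{f\in M}|f\cap g|(|f\cap g|-1)-1600r^2.\tag{17}$$

*Step 4: counting pairs of vertices.* For good $f\in N(e)$, let $x'_f=\Pr[f\in M\text{ and }M\text{ is good}]$, and let $x'_f=0$ for all other edges. Then $x'\le\hat x$. Since $|M\cap N(e)|\le k$,
$$\sum_fx'_f\ge k-4r-\frac k{10}-\frac k5\ge\frac{2k}3.$$

Let $p_{uv}=\sum_{f\ni u,v}x'_f$, and let $\ell_v=\sum_{f\in N(e),\,f\ni v}\hat x_f\le1$. Then $\sum_v\ell_v^2\le\sum_v\ell_v\le k^2$. A good edge $f$ satisfies $\sum_{v\in f}\ell_v\ge D_e-\delta_f\ge k-184r$. Summing over ordered pairs,
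$$\sum_{u\ne v\in f}\ell_u\ell_v\ge(k-184r)^2-k\ge\frac{3k^2}4.$$
Thus $\sum_{u\ne v}p_{uv}\ell_u\ell_v\ge k^3/2$, and Cauchy–Schwarz gives $\sum_{u\ne v}p_{uv}^2\ge k^2/4$.

Averaging (17) over good $g$ and good $M$, we obtain
$$\sum_{g\text{ good}}\hat x_g\,\mathbb E\big[n_g^2\,\mathbf 1[M\text{ is good}]\big]\ge\frac14\sum_{u\ne v}p_{uv}^2-1600r^2k\ge\frac{k^2}{16}-\frac{k^2}{100}\ge\frac{k^2}{20}.$$
Finally, substitute $\hat x_h=\Pr[h\in M]$ in (14) and apply (16):
$$\sum_{g,h}\Pr[\mathcal E_{gh}]\ge\frac1{4k}\cdot\frac1{250rk}\cdot\frac{k^2}{20}=\frac1{20000\,r}=\frac{8r}k.$$
This contradicts (15). □

*Proof of Theorem 3.* For each assignment $S$ and each choice of one slot per agent of $I(S)$, create an edge labeled $S$. Complete it to size $k$ with private vertices. Any feasible allocation gives a matching, by letting successive uses of an agent take successive slots.

Sample an arrival sequence. Let $M_0$ be the matching of the clairvoyant optimal for $\mathbf w$ with probability $\alpha$, the one for $\mathbf d$ with probability $\beta$, and empty otherwise. Let $x$ be its marginals, and delete the edges of weight zero.

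The edges with labels in $\mathcal S_j$ weigh at most $r_j$, so the labeling is valid. The $\mathbf w$-value of $x$ is at least $\alpha$ times the clairvoyant value for $\mathbf w$. Likewise, its $\mathbf d$-value is at least $\beta$ times the clairvoyant value for $\mathbf d$. Now apply Lemma 8 and then Lemma 1. □

## 6 Conclusion and Future Directions

For $\Delta\ge25$ and $T\to\infty$, time-independent attenuations attain the factor $\varphi(\Delta-1+1/\Delta)$. Whenever a projective plane of order $\Delta-1$ exists, this determines the whole relevance–diversity trade-off against the benchmark LPs. For very large $\Delta$, an unrestricted online algorithm does better against the clairvoyant optimal.

Three questions remain open:

1. Is $\varphi(\kappa)$ also attainable for $3\le\Delta\le24$?
2. Can the guarantee of Theorem 3 be achieved in polynomial time?
3. Can the leading constant in $1/\Delta$ be improved against the clairvoyant optimal?
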